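# A Multiplier-Free Proof of Nondifferentiable Higher Order Symmetric Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one short proof of the strong duality theorems of Gulati and Verma for their Wolfe and Mond-Weir type higher-order symmetric dual programs. The hypotheses are theirs, and the Wolfe objectives are those used in their proofs, which differ from the displayed ones by a misprint. The argument needs only differentiation along straight lines and one separation of convex sets. Converse duality and self duality follow by symmetry.

*2020 Mathematics Subject Classification.* Primary 90C46; Secondary 49N15, 90C30.

*Keywords.* Higher-order symmetric duality; strong duality; support function; feasible directions.

## 1. Introduction

Two programs are symmetric duals if each is the dual of the other. Such pairs were found by Dorn [4] for quadratic programs and by Dantzig, Eisenberg and Cottle [2] for nonlinear ones. Mond and Schechter [9] allowed support functions in the objectives. Higher-order duals go back to Mangasarian [7], and Mond and Zhang [10] studied them under invexity.

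Gulati and Verma [5] combined these features in a Wolfe type pair and a Mond-Weir type pair. Their main results are the strong duality theorems [5, Theorems 3.2 and 4.2]. For related models, Husain and Ahmad [6] corrected earlier strong duality statements, Debnath et al. [3] removed a hypothesis, and Ahmad et al. [1] joined the two types in a mixed model over cones. For the two theorems considered here, the only earlier proofs known to us are those of [5]. Each invokes a nonsmooth Fritz John theorem [12], shows that the multiplier of the objective is nonzero, and then determines the other multipliers.

In this paper both theorems are proved together, without any multiplier rule. We take the variation of the constraint vector as an independent variable. Rescaling that vector restores the awkward constraint $p^Tq\geqq0$ without increasing the objective to first order. The remaining variables can then be varied separately, and the dual solution is read off from a single inequality, (3.8).

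The tools are classical. Exchanging $p$ for a gradient in $p$ is the idea of the Legendre transformation. Tilting a direction to make the linearized constraints strict is the argument associated with the constraint qualification of Mangasarian and Fromovitz [8]. The final separation is standard for support functions [11]. The short proof of weak duality is that of [5] and is included for completeness.

## 2. Preliminaries

Inequalities between vectors are componentwise.

**Definition 2.1.** A nonempty compact convex set $C$ has support function $s(x|C)=\max_{w\in C}x^Tw$. This function is convex and positively homogeneous.

**Definition 2.2.** Let $\phi:R^n\to R$ and $k:R^n\times R^n\to R$ be differentiable, and let $\eta:R^n\times R^n\to R^n$. Put
$$E=\phi(x)-\phi(u)-k(u,p)+p^T\nabla_pk(u,p),\qquad G=\eta(x,u)^T[\nabla\phi(u)+\nabla_pk(u,p)].$$
With respect to $\eta$ and $k$, the function $\phi$ is *higher-order invex* at $u$ if $E\geqq G$ for all $(x,p)$. It is *higher-order pseudoinvex* at $u$ if $G\geqq0$ implies $E\geqq0$ for all $(x,p)$.

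Apart from differential calculus, the duality theorems use only the separation theorem [11, Corollary 11.4.2]: if $A,B\subset R^n$ are disjoint nonempty closed convex sets and $A$ is compact, then some $x$ satisfies $\max_{\alpha\in A}x^T\alpha<\inf_{\beta\in B}x^T\beta$.

## 3. Wolfe and Mond-Weir Type Higher Order Symmetric Duality

Let $f:R^n\times R^m\to R$, $g:R^n\times R^m\times R^n\to R$ and $h:R^n\times R^m\times R^m\to R$ be twice differentiable. Let $C\subset R^n$ and $D\subset R^m$ be nonempty, compact and convex. Write
$$q=\nabla_yf(x,y)-z+\nabla_ph(x,y,p),\qquad Q=\nabla_uf(u,v)+w+\nabla_rg(u,v,r).$$
In the following problems, $\theta=1$ gives the Wolfe pair of [5] and $\theta=0$ gives the Mond-Weir pair.

**Primal Problem (P):**

Minimize $L=f(x,y)+s(x|C)-y^Tz+h(x,y,p)-p^T\nabla_ph(x,y,p)-\theta y^Tq$

subject to
$$q\leqq0,\quad p^Tq\geqq0,\quad x\geqq0,\quad z\in D,\quad
\begin{cases}y\geqq0&\text{if }\theta=1,\\ y^Tq\geqq0&\text{if }\theta=0.\end{cases}\tag{3.1}$$

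**Dual Problem (D):**

Maximize $M=f(u,v)-s(v|D)+u^Tw+g(u,v,r)-r^T\nabla_rg(u,v,r)-\theta u^TQ$

subject to
$$Q\geqq0,\quad r^TQ\leqq0,\quad v\geqq0,\quad w\in C,\quad
\begin{cases}u\geqq0&\text{if }\theta=1,\\ u^TQ\leqq0&\text{if }\theta=0.\end{cases}\tag{3.2}$$

When the Wolfe objectives are first displayed in [5], their last brackets lack the terms $-z$ and $+w$. These terms are present in the proof of [5, Theorem 3.1], and we retain them. Strong duality is false without them, as item (3) of Section 4 shows.

**Theorem 3.1.** *(Weak Duality). Let $(x,y,z,p)$ be feasible for (P) and $(u,v,w,r)$ for (D). Assume the following, with "pseudoinvex" in place of "invex" if $\theta=0$:*

*(i) $f(\cdot,v)+(\cdot)^Tw$ is higher-order invex at $u$ with respect to $\eta_1$ and $g(\cdot,v,\cdot)$;*

*(ii) $-f(x,\cdot)+(\cdot)^Tz$ is higher-order invex at $y$ with respect to $\eta_2$ and $-h(x,\cdot,\cdot)$;*

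*(iii) $\eta_1(x,u)+u+r\geqq0$ and $\eta_2(v,y)+y+p\geqq0$.*

*Then $L(x,y,z,p)\geqq M(u,v,w,r)$.*

**Proof.** Let $E_1,G_1$ and $E_2,G_2$ be the quantities of Definition 2.2 for (i) and (ii), evaluated at $(x,r)$ and $(v,p)$ respectively. By (iii) and feasibility,
$$G_1=\eta_1^TQ\geqq-u^TQ,\qquad G_2=-\eta_2^Tq\geqq y^Tq.$$
Both right sides are nonnegative when $\theta=0$. So in either case $E_1+\theta u^TQ\geqq0$ and $E_2-\theta y^Tq\geqq0$. Therefore
$$L-M=(E_1+\theta u^TQ)+(E_2-\theta y^Tq)+(s(x|C)-x^Tw)+(s(v|D)-v^Tz)\geqq0.\qquad\square$$

**Theorem 3.2.** *(Strong Duality). Let $(\bar x,\bar y,\bar z,\bar p)$ be a local minimizer of (P). Denote by $\bar q$, $H$ and $b$ the values at this point of $q$, $\nabla_{pp}h$ and $\nabla_yh-\nabla_ph+(\nabla_{yy}f)p$. Assume that*

*(i) $H$ is negative definite if $\theta=1$, and positive or negative definite if $\theta=0$;*

*(ii) $\bar q\neq0$;*

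*(iii) $\bar y^Tb=0\Rightarrow\bar p=0$ if $\theta=1$, and $\bar p^T\bar q=0\Rightarrow\bar p=0$ if $\theta=0$;*

*(iv) $h=g$, $\nabla_xh=\nabla_rg$ and $\nabla_yh=\nabla_ph$ at $(\bar x,\bar y,0)$.*

*Then $\bar p=0$, and there is $\bar w\in C$ such that*

*(I) $(\bar x,\bar y,\bar w,0)$ is feasible for (D);*

*(II) $L(\bar x,\bar y,\bar z,0)=M(\bar x,\bar y,\bar w,0)$.*

*If the assumptions of Theorem 3.1 hold for every pair of feasible points, both points are globally optimal.*

**Proof.** Move from the minimizer along a line with velocity $(\dot x,\dot y,\dot z,\dot p)$, and let $\dot q$ be the derivative of $q$ at time $t=0$. It equals $H\dot p$ plus a linear function of $(\dot x,\dot y,\dot z)$. Since $H$ is invertible, we may specify the direction by choosing $(\dot x,\dot y,\dot z,\dot q)$ freely.

By the definition of $q$,
$$L=s(x|C)+f+h+p^T\nabla_yf-(y+p)^Tz-(p+\theta y)^Tq.$$
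When the smooth part is differentiated, the coefficient of $\dot p$ is $\nabla_ph+\nabla_yf-z-q=0$. Let $a$ be the value of $\nabla_x(f+h+p^T\nabla_yf)$ at the minimizer, and put $\varphi(x)=a^Tx+s(x|C)$. By convexity of $s(\cdot|C)$, the change in $L$ at time $t\downarrow0$ is at most $t\Delta+o(t)$, where
$$\Delta=\varphi(\bar x+\dot x)-\varphi(\bar x)+(b+(1-\theta)\bar q)^T\dot y-(\bar y+\bar p)^T\dot z-(\bar p+\theta\bar y)^T\dot q.\tag{3.3}$$

*Step 1. The constraint $p^Tq\geqq0$ can be ignored.* Call a direction *admissible* if
$$\bar x+\dot x\geqq0,\qquad\bar z+\dot z\in D,\qquad\bar y+\dot y\geqq0\ \text{ if }\theta=1,\tag{3.4}$$
and, for some real $\lambda$,
$$\dot q\leqq\lambda\bar q,\qquad\bar q^T\dot y+\bar y^T\dot q\geqq\lambda\bar y^T\bar q\ \text{ if }\theta=0.\tag{3.5}$$
In each line the condition on $\theta$ applies only to the last inequality. We claim that $\Delta\geqq0$ for every admissible direction.

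Suppose that $\Delta<0$. We may assume that all inequalities in (3.5) are strict. Indeed, if $\theta=0$, first add to $\dot y$ a small positive multiple of $\bar q\neq0$. Then, in either case, decrease every component of $\dot q$ slightly.

Let $\sigma=\pm1$ be the sign of the definite matrix $H$. For $N>0$, add $N\sigma\bar q$ to $\dot q$ and $N\sigma$ to $\lambda$. This preserves (3.4) and the strict inequalities (3.5), and it adds $N\sigma H^{-1}\bar q$ to $\dot p$. If $\bar p^T\bar q=0$, the resulting changes in $\Delta$ and in the derivative of $p^Tq$ are, respectively,
$$-N\sigma\theta\,\bar y^T\bar q\leqq0\qquad\text{and}\qquad N\sigma\,\bar q^TH^{-1}\bar q>0.\tag{3.6}$$
The first inequality holds because $\sigma=-1$ and $\bar y\geqq0\geqq\bar q$ when $\theta=1$. As $N$ can be large, we may assume that at $t=0$ the function $p^Tq$ either is positive or is zero with positive derivative. Thus $p^Tq>0$ for small $t>0$.

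The other constraints also hold for small $t>0$. Those on $x$, $z$ and, if $\theta=1$, on $y$ follow from (3.4) by convexity. Moreover,
$$q=(1+\lambda t)\bar q+t(\dot q-\lambda\bar q)+o(t)<0,$$
and the same expansion of $y^Tq$ gives $y^Tq>0$ if $\theta=0$. Hence $\Delta<0$ contradicts local minimality, and the claim follows.

*Step 2. We have $\bar p=0$.* If $\theta=1$, the directions $(\dot x,\dot y,\dot z,\dot q)=(0,\pm\bar y,0,0)$ are admissible with $\lambda=0$, so $\bar y^Tb=0$. If $\theta=0$, the directions $(0,0,0,\pm\bar q)$ are admissible with $\lambda=\pm1$, so $\bar p^T\bar q=0$. By (iii) and then (iv),
$$\bar p=0,\qquad b=0,\qquad a=\nabla_xf(\bar x,\bar y)+\nabla_rg(\bar x,\bar y,0).\tag{3.7}$$

*Step 3. The dual point.* Given $x\geqq0$, $z\in D$ and $k\leqq0$, take
$$\dot x=x-\bar x,\qquad\dot z=z-\bar z,\qquad\dot q=k-\bar q,\qquad\dot y=-(1-\theta)\frac{\bar y^T\dot q}{\bar q^T\bar q}\,\bar q.$$
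This direction is admissible with $\lambda=-1$, since for $\theta=0$ we have $\bar q^T\dot y+\bar y^T\dot q=0\geqq-\bar y^T\bar q$. By (3.7), the inequality $\Delta\geqq0$ reads
$$\varphi(x)-\bar y^Tz-\bar y^Tk\ \geqq\ \varphi(\bar x)-\bar y^T\bar z-\bar y^T\bar q.\tag{3.8}$$
Vary $k$, $z$ and $x$ one at a time. Since $k$ and $x$ range over cones and $\varphi$ is positively homogeneous, we obtain
$$\bar y\geqq0,\quad\bar y^T\bar q=0,\quad\bar y^T\bar z=s(\bar y|D),\quad\varphi(x)\geqq\varphi(\bar x)=0\ \text{ for all }x\geqq0.\tag{3.9}$$

The set $a+C$ meets the nonnegative orthant. Otherwise separation would give $x$ with $\varphi(x)<\inf_{\beta\geqq0}x^T\beta$, which forces $x\geqq0$ and $\varphi(x)<0$. Choose $\bar w\in C$ with $a+\bar w\geqq0$. Then
$$0\leqq\bar x^T(a+\bar w)\leqq\varphi(\bar x)=0,$$
so $\bar x^T(a+\bar w)=0$ and $\bar x^T\bar w=s(\bar x|C)$.

By (3.7), $a+\bar w$ is the value of $Q$ at $(\bar x,\bar y,\bar w,0)$. Since $\bar x,\bar y\geqq0$, this point satisfies (3.2), which proves (I). By (3.9) and (iv), both objectives equal
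$$f(\bar x,\bar y)+s(\bar x|C)-s(\bar y|D)+h(\bar x,\bar y,0),$$
which proves (II). The assertion on global optimality follows from Theorem 3.1. $\square$

The next theorem is the mirror image of Theorem 3.2. It is [5, Theorems 3.3 and 4.3] with their misprints corrected. These concern the name of the problem, the sign of $\bar w$, and some letters in (iii) and (iv).

**Theorem 3.3.** *(Converse Duality). Let $(\bar u,\bar v,\bar w,\bar r)$ be a local maximizer of (D). Denote by $\bar Q$, $K$ and $c$ the values at this point of $Q$, $\nabla_{rr}g$ and $\nabla_ug-\nabla_rg+(\nabla_{uu}f)r$. Assume that*

*(i) $K$ is positive definite if $\theta=1$, and positive or negative definite if $\theta=0$;*

*(ii) $\bar Q\neq0$;*

*(iii) $\bar u^Tc=0\Rightarrow\bar r=0$ if $\theta=1$, and $\bar r^T\bar Q=0\Rightarrow\bar r=0$ if $\theta=0$;*

*(iv) $g=h$, $\nabla_vg=\nabla_ph$ and $\nabla_ug=\nabla_rg$ at $(\bar u,\bar v,0)$.*

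*Then $\bar r=0$, and for some $\bar z\in D$ the point $(\bar u,\bar v,\bar z,0)$ is feasible for (P) with $L(\bar u,\bar v,\bar z,0)=M(\bar u,\bar v,\bar w,0)$. If the assumptions of Theorem 3.1 hold for every pair of feasible points, both points are globally optimal.*

**Proof.** Put $C^*=D$, $D^*=C$ and
$$f^*(v,u)=-f(u,v),\qquad h^*(v,u,r)=-g(u,v,r),\qquad g^*(y,x,p)=-h(x,y,p).$$
The primal problem for the starred data minimizes $-M$ subject to (3.2), and its dual maximizes $-L$ subject to (3.1). Theorem 3.2 for these data gives $\bar r=0$, feasibility and equality of the values. Theorem 3.1 gives the last assertion. $\square$

### 3.1. Self Duality

Suppose that $n=m$, $C=D$, $f(x,y)=-f(y,x)$ and $h(x,y,p)=-g(y,x,p)$. Then the starred data coincide with the original data. Hence (D), written as a minimization in $(v,u,w,r)$, is (P).

## 4. Special Cases

(1) Let $f$ be four times differentiable, $h=\frac12p^T(\nabla_{yy}f)p$ and $g=\frac12r^T(\nabla_{xx}f)r$. Then (P) and (D) are second-order programs. Hypothesis (iv) of Theorem 3.2 holds automatically, and $H=\nabla_{yy}f(\bar x,\bar y)$.

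(2) If $\theta=1$ and $f,h$ are twice continuously differentiable, hypothesis (ii) of Theorem 3.2 can be omitted. To see this, let $\bar q=0$ and take a direction satisfying (3.4) with $\dot q=0$. The implicit function theorem gives a curve $p(t)=\bar p+t\dot p+o(t)$ with
$$q(\bar x+t\dot x,\bar y+t\dot y,\bar z+t\dot z,p(t))=0.$$
These points are feasible for small $t>0$, so $\Delta\geqq0$. This suffices for Step 2, and for Step 3 with $k=0$ and $\dot y=0$. Other values of $k$ served only to prove $\bar y\geqq0$ and $\bar y^T\bar q=0$, which are now immediate.

(3) Take $n=m=1$, $C=\{1\}$, $D=\{0\}$ and
$$f=(x-1)^2-x-y-y^2,\qquad h=-\tfrac12p^2,\qquad g=0.$$
For $\theta=1$ we get $L=(x-1)^2+y^2+yp+\frac12p^2\geqq0$. The feasible point $(1,0,0,0)$ is therefore a minimizer with value $0$. It satisfies (i)–(iv) of Theorem 3.2, with $H=\bar q=-1$. Necessarily $\bar w=1$, and $M(1,0,1,0)=0$ as the theorem asserts. If $-z$ and $+w$ are omitted from the last terms of the objectives, the primal problem is unchanged but this dual value becomes $1$. The correction made in Section 3 is thus necessary.
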